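# Lagrangian Saddle Points in Large Economies: a Square-Root Law for Randomized Price Queries

Claude

*Autonomous unpublished manuscript*

Hurwicz /1/ studied Lagrangian saddle points as a tool for decentralized resource allocation. A proposed saddle point is easy to check: the prices are announced, and each firm is asked once whether its assigned plan maximizes its profit. This note asks how many times the firms must be questioned in order to *find* one.

Suppose that $n$ firms with concave technologies share $d$ resources, and that accuracy $\varepsilon$ is wanted. For high accuracy the best general bound known to me is about $d$ questions per firm. It is shown below that, for randomized procedures in a large economy, the right number is $\sqrt d$, up to factors logarithmic in $n$, $d$ and $1/\varepsilon$. No differentiability or strict concavity is assumed, and the activity spaces may be arbitrary Banach spaces.

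The restrictions are as follows. Net outputs are bounded, profit maxima are attained, and prices are sought in a known box. "Large" means that $n$ exceeds a fixed power of $d\log(nd/\varepsilon)$; I have not tried to make that power small. The lower bound is for $\varepsilon\le1/d$ and $d\le n\le e^{cd}$, and it concerns price queries, not arbitrary messages. Real numbers are transmitted exactly, and computation at the center is not counted.

## 1. Terminology and notation

**1.1** Firm $i$ chooses a *plan* $x_i$ in a convex subset $X_i^+$ of a Banach space. The plan yields a value $f_i(x_i)\in\mathbb R$ and a net output $g_i(x_i)\in[-1,1]^d$. The function $f_i$ and the components of $g_i$ are concave. The program is to maximize $\sum f_i(x_i)$ subject to $\sum g_i(x_i)\ge0$. Its Lagrangian, profit functions and dual function are

$$\phi(x,p)=\sum_i\,[f_i(x_i)+p\cdot g_i(x_i)],\qquad \pi_i(p)=\sup_{x_i}\,[f_i(x_i)+p\cdot g_i(x_i)],\qquad F=\sum_i\pi_i .$$

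The suprema are assumed to be attained for $p\in[0,2]^d$. Such a collection of firms is called an *economy*.

Let $P=[0,1]^d$. A pair $(\bar x,\bar p)$ with $\bar p\in P$ is an *$\varepsilon$-saddle point* if

$$F(\bar p)-\min_{p\in P}\phi(\bar x,p)\le\varepsilon .$$

Under Slater's condition the program has a Lagrange multiplier (cf. Theorem 3 of /1/), and a suitable unit of value puts it in $[0,\frac12]^d$. An $\varepsilon$-saddle point then has value at least the optimum less $\varepsilon$, and its resource deficits total at most $2\varepsilon$.

**1.2** A *query* consists of a firm $i$ and a price vector $p\in[0,2]^d$. The firm selects any plan $x_i$ maximizing its profit at $p$ and reports $(f_i(x_i),g_i(x_i))$. The reply is thus a *tangent* of $\pi_i$ at $p$: an affine function $a\le\pi_i$ with $a(p)=\pi_i(p)$.

A *procedure* chooses queries adaptively, possibly at random. At the end it announces $\bar p$ and assigns to each firm a convex combination of the plans which that firm has reported.

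**1.3** Throughout, $0<\varepsilon<1$ and $L=\log(3nd/\varepsilon)$. The letters $C,c$ denote positive absolute constants, not always the same. A quantity is called *polynomial* if it is at most $(2dL)^C$. The Euclidean norm is $|\cdot|$.

A probability measure $\nu$ with a log-concave density has mean $m_\nu$ and covariance matrix $\Sigma_\nu$. We put

$$\|v\|_\nu^*=(v^{T}\Sigma_\nu v)^{1/2},\qquad B_\nu(\rho)=\{p:(p-m_\nu)^T\Sigma_\nu^{-1}(p-m_\nu)\le\rho^2\}.$$

Relative entropy is written $D(\nu\|\mu)$. The Hellinger distance is defined by $h(\mu,\nu)^2=1-\int\sqrt{d\mu\,d\nu}$. It is a metric, $h^2\le D/2$, and the total variation distance is at most $\sqrt2\,h$.

## 2. The number of queries per firm

**2.1 Theorem 1.** *There is a randomized procedure which, in every economy, ends with an $\varepsilon$-saddle point after an expected number of queries not exceeding*

$$C\,n\sqrt d\;L\log(2ndL)+(2dL)^C. \tag{1}$$

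**2.2** This problem arises whenever a program is decomposed by prices, as in Dantzig and Wolfe /2/. Finding the prices amounts to minimizing a sum of $n$ non-smooth convex functions of $d$ variables, each known only through its tangents.

Cutting-plane methods /3/ do this with $O(ndL)$ queries. The bound of Dong et al. /4/ is better when each function depends on few variables, but is again of order $ndL$ in general. Clarkson's sampling method /5/ for programs with many constraints likewise tests each constraint about $d$ times. Stochastic methods (see /6/, /7/) avoid the factor $d$ at the cost of a power of $1/\varepsilon$.

For explicitly given linear programs, Lee and Sidford /8/ showed that about $\sqrt d$ iterations suffice, with only logarithmic dependence on the number of constraints. Their barrier is built from the constraint matrix. Theorem 1 obtains the same exponent when nothing is available except replies to queries.

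**2.3 Theorem 2.** *Let $2\le d\le n\le e^{cd}$ and $\varepsilon\le1/d$. Suppose that a randomized procedure finds an $\varepsilon$-saddle point with probability at least $2/3$ in every economy. Then in some economy its expected number of queries is at least*

$$c\,n\sqrt{d/\log n}\,.$$

*This remains true if only a price vector with $F(\bar p)\le\min_PF+\varepsilon$ is required.*

**2.4** A procedure which submits each of its price vectors to all the firms needs at least $cd$ such vectors. This is seen by making the firms identical and using the lower bound for a single function (/3/, /9/). Theorem 1 avoids that bound by questioning a small fraction of the firms intensively and the rest only occasionally.

A query and its reply consist of $2d+1$ numbers. In a large economy the center therefore exchanges about $d^{3/2}$ numbers with the average firm. For comparison, the protocols of /10/ and /11/ for general convex problems use about $d^2$ numbers per agent, while /11/ reaches $d^{3/2}$ for well-conditioned linear programs. (Those papers also control the length of the numbers, which is not done here.)

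The same bounds apply to finding an approximate solution of a system of convex inequalities $h_i(p)\le0$ which is solvable in $P$ and has slopes bounded as above. One minimizes $\sum\max(0,h_i)$ by Theorem 3 below, and the example of sec. 6 is such a system.

## 3. Prices versus plans

In sec. 4 we find nearly optimal prices, using only the convexity of the $\pi_i$ and the bound on their slopes. Without strict concavity, good prices need not determine compatible plans, so sec. 5 supplies the plans and completes the proof of Theorem 1. Theorem 2 is proved in sec. 6.

## 4. Prices without plans

**4.0** A random *panel* of firms is chosen once. We then follow a path of probability distributions of prices. Profits of panel members are averaged over the distribution, while those of the other firms are evaluated at its mean. The path can be covered in about $\sqrt d\,L$ short steps (Lemma 1). Since the panel is random, the other profit functions are nearly affine, on the whole, over the region covered by one step (Lemma 2). A few price vectors sent to all firms show which ones are not (Lemma 3).

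Several ingredients are borrowed. The cooling schedule is that of Kalai and Vempala /12/, and the use of entropy as a barrier is that of Bubeck and Eldan /13/. Path following with a non-smooth term occurs in /14/. Subtracting tangents before sampling is the device of /15/, and importance sampling within a small ball is used in /7/. Lemma 2 is an entropic counterpart of Clarkson's sampling lemma /5/.

**4.1 Theorem 3.** *Let $\pi_1,\dots,\pi_n$ be convex functions on $\mathbb R^d$ whose subgradients at points of $P$ lie in $[-1,1]^d$, and let $F$ be their sum. There is a randomized procedure which requests at most (1) tangents at points of $P$ and, with probability at least $0.9$, finds $p\in P$ with $F(p)\le\min_PF+\varepsilon$.*

**4.2** We shall use five known facts. In (A)–(C), $\nu$ has a log-concave density on $\mathbb R^d$.

**(A)** *A closed convex set of $\nu$-measure greater than $3/4$ contains $B_\nu(1/10)$.*

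Indeed, a log-concave random variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(Y\ge0)\ge1/e$ (/16/, sec. 5). Hence every half-space meeting $B_\nu(1/10)$ has measure at least $1/e-1/10>1/4$.

**(B)** *Let $\Lambda(v)=\log E_\nu e^{v\cdot(p-m_\nu)}$, and let $\nu^v$ be the probability measure proportional to $e^{v\cdot p}\nu$, when it exists. Then*

$$\left|\Lambda(v)-\tfrac12\|v\|_\nu^{*2}\right|\le C\|v\|_\nu^{*3}\quad\text{if }\|v\|_\nu^*\le\tfrac12,\qquad h(\nu,\nu^v)\ge c\min(1,\|v\|_\nu^*).$$

The first estimate follows by Taylor expansion from $\Pr(|Y|>t)\le e^{1-t}$ (/16/, sec. 5). For the second, use the identity

$$1-h(\nu^v,\nu^{v'})^2=\exp\left[\Lambda\!\left(\tfrac{v+v'}2\right)-\tfrac12\Lambda(v)-\tfrac12\Lambda(v')\right] \tag{2}$$

and the fact that $\frac12\Lambda(tv)-\Lambda(tv/2)$ is non-decreasing for $t\ge0$.

**(C)** *If the density of $\nu$ is proportional to $e^{-V}$, then*

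$$\log E_\nu e^{-u(V-E_\nu V)}\le du^2/2\quad(u\ge0),\qquad E_\nu V\le\inf V+d .$$

For every log-concave density, $\operatorname{Var}V\le d$ (see /17/). Applying this to the density proportional to $e^{-(1+u)V}$ shows that the logarithm above has second derivative at most $d/(1+u)^2$. Integration gives both statements.

**(D)** *Let $V$ be convex on $P$, with Lipschitz constant at most $K\ge2$. A point whose law is within total variation $\alpha$ of the law proportional to $e^{-V}$ on $P$ can be generated with at most $(2d\log K/\alpha)^C$ evaluations of $V$* (/18/).

**(E)** *Let a convex function have oscillation at most $K$ on a known convex body. The center-of-gravity method uses $O(d\log(2+K/\alpha))$ tangents to find a point whose value is within $\alpha$ of the minimum* (/3/).

This method is deterministic, and would run in the same way on the maximum of the tangents it has collected. If $K$ is derived from a bound on the slopes, the minimum of that maximum is therefore also within $\alpha$ of the value found.

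**4.3** For a set $J$ of firms put $F_J=\sum_{i\in J}\pi_i$ and $G=F-F_J$. For $\beta>0$ and a probability density $\nu$ on $P$ define

$$\Psi_{J,\beta}(\nu)=\int\nu\log\nu+\beta\,[\,E_\nu F_J+G(m_\nu)\,].$$

Let $\nu_{\beta,\theta}$ be the log-concave density on $P$ proportional to $\exp(\theta\cdot p-\beta F_J(p))$.

By Kakutani's theorem on the cube $[-\beta n,\beta n]^d$, there is a $\theta^*$ such that $\mu=\nu_{\beta,\theta^*}$ satisfies

$$-\theta^*\in\beta\,\partial G(m_\mu). \tag{3}$$

For any $\nu$ we then have

$$\Psi_{J,\beta}(\nu)-\Psi_{J,\beta}(\mu)=D(\nu\|\mu)+\theta^*\cdot(m_\nu-m_\mu)+\beta[G(m_\nu)-G(m_\mu)]\ \ge\ D(\nu\|\mu). \tag{4}$$

Thus $\mu=\mu_{J,\beta}$ is the unique minimizer. Its value $\omega(J,\beta)$ satisfies

$$\beta\min_PF\le\beta F(m_\mu)\le\omega(J,\beta)\le\beta\min_PF+1+d\log(1+\beta nd). \tag{5}$$

The middle inequality follows from Jensen's inequality and $\int\mu\log\mu\ge0$. For the last, shrink $P$ toward a minimizer of $F$ by the factor $1/(1+\beta nd)$ and take $\nu$ uniform on the resulting set.

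**4.4 Lemma 1.** *For $\kappa>0$, we have $h(\mu_{J,\beta},\mu_{J,(1+\kappa)\beta})\le\kappa\sqrt d$.*

*Proof.* Call the two densities $\mu=e^{-V}$ and $\mu'$, and put $D=D(\mu'\|\mu)$. Write $\Psi_{J,\beta}=I+\beta U$, where $I(\nu)=\int\nu\log\nu$. Let $\Delta I,\Delta U$ be the increments from $\mu$ to $\mu'$.

By (4), $\Delta I+\beta\Delta U\ge D$. By the optimality of $\mu'$, $\Delta I+(1+\kappa)\beta\Delta U\le0$. Eliminating $\Delta U$ gives $\kappa\Delta I\ge(1+\kappa)D$. Since $\Delta I=D+E_\mu V-E_{\mu'}V$, it follows that

$$2D\le E_{\mu'}[-2\kappa(V-E_\mu V)]\le D+\log E_\mu e^{-2\kappa(V-E_\mu V)}\le D+2\kappa^2d .$$

Here we used the variational formula for relative entropy, and then (C). Hence $h^2\le D/2\le\kappa^2d$. ∎

**4.5** For $i\notin J$ we measure the departure of $\pi_i$ from linearity by

$$\delta_i(J,\beta)=\inf_{a}E_{\mu_{J,\beta}}\min\{1,\beta(\pi_i-a)\},$$

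the infimum being over affine $a\le\pi_i$. Put $S(J,\beta)=\sum_{i\notin J}\delta_i(J,\beta)$.

**Lemma 2.** *Let $1\le N\le n$. Order the firms at random, choose $j$ uniformly from $\{0,\dots,N-1\}$, and let $J$ consist of the first $j$ firms. Then*

$$E\,S(J,\beta)\le\frac{2n}N\,[1+d\log(1+\beta nd)].$$

*Proof.* First fix $J$ and $i\notin J$. Put $\mu=\mu_{J,\beta}$ and $\nu=\mu_{J\cup\{i\},\beta}$. Let $a$ be a tangent of $\pi_i$ at $m_\nu$, and let $r=\beta(\pi_i-a)\ge0$. Then $\omega(J\cup\{i\},\beta)=\Psi_{J,\beta}(\nu)+E_\nu r$. By (4) and the variational formula,

$$\omega(J\cup\{i\},\beta)-\omega(J,\beta)\ge D(\nu\|\mu)+E_\nu r\ge-\log E_\mu e^{-r}\ge E_\mu(1-e^{-r})\ge\tfrac12\delta_i(J,\beta).$$

Now let $J_j$ consist of the first $j$ firms in the random order. Given $J_j$, the next firm is uniform among the others. Hence

$$E[\omega(J_{j+1},\beta)-\omega(J_j,\beta)]\ge E\,S(J_j,\beta)/2n .$$

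Sum over $j<N$ and apply (5). ∎

**4.6** A *survey* of a convex function $\pi$ under a log-concave $\nu$ proceeds as follows. Obtain a tangent $a$ at a point $x\in B_\nu(1/20)$, and put $r=\beta(\pi-a)$. Then evaluate $r$ at $k$ independent points drawn from $\nu$. The *score* $w$ is the $\lceil0.9k\rceil$-th smallest of these values.

**Lemma 3.** *Except with probability at most $2e^{-ck}$, the following hold.*

*(i) $0\le r\le w$ on $B_\nu(1/10)$.*

*(ii) $w\le20E_\nu r$.*

*(iii) If $\mu$ is within total variation $1/100$ of $\nu$, then $\min(1,w)\le C\delta$, where $\delta=\inf E_\mu\min\{1,\beta(\pi-a')\}$ over affine $a'\le\pi$.*

*Proof.* Let $q_\alpha=\min\{t:\nu(r\le t)\ge\alpha\}$. By Hoeffding's inequality, $q_{0.8}\le w\le q_{0.95}$ outside an event of the stated probability. Then (i) follows from (A), and (ii) from Markov's inequality.

In (iii) we may suppose $\delta<1/100$. Take $\delta<\delta'<1/100$ and $r'=\beta(\pi-a')\ge0$ with $E_\mu\min(1,r')\le\delta'$. The set $\{r'\le100\delta'\}$ has $\mu$-measure at least $0.99$, hence $\nu$-measure at least $0.98$. By (A) it contains $B_\nu(1/10)$.

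The affine function $b=\beta(a-a')$ is a tangent of $r'$ at $x$. Thus $b(x)\ge0$, and $b\le100\delta'$ on $B_\nu(1/10)$. It follows that $\|\nabla b\|_\nu^*\le2000\delta'$. Moreover

$$r(p)=r'(p)-b(p)\le r'(p)+|\nabla b\cdot(p-x)| .$$

By Chebyshev's inequality, the last term exceeds $8\|\nabla b\|_\nu^*$ with $\nu$-probability less than $0.02$. Therefore $q_{0.95}\le16100\,\delta'$. Let $\delta'$ decrease to $\delta$. ∎

**4.7 The procedure.** Let $\eta$ be a sufficiently small absolute constant, and put

$$\xi=\eta^3,\qquad\kappa=\eta/\sqrt d,\qquad\beta_t=(1+\kappa)^t\,\frac{\eta}{10nd}.$$

Let $T$ be the first index with $\beta_T\ge CdL/\varepsilon$, so that $T=O(\sqrt d\,L)$.

Choose the panel $J$ as in Lemma 2, with $N=\lceil n/Q\rceil$, where $Q$ is a polynomial quantity fixed in 4.9. Start with $\theta=0$. For $t=1,\dots,T$ carry out the following step.

**(a)** Replace $\theta$ by $(1+\kappa)\theta$. Put $\beta=\beta_t$ and $\nu=\nu_{\beta,\theta}$. By (D), one can sample from $\nu$ by querying the panel alone.

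**(b)** From $O(d^2T)$ samples obtain $\hat m\in B_\nu(\xi)$ and a matrix $\hat\Sigma$ with $(1-\xi)\Sigma_\nu\preceq\hat\Sigma\preceq(1+\xi)\Sigma_\nu$.

**(c)** Survey every firm $i\notin J$ under $\nu$, using a tangent $a_i$ at $\hat m$ and the same $k=O(\log(2nT))$ fresh points for all firms. Write $r_i=\beta(\pi_i-a_i)$, and let $w_i$ be the score. Call $i$ *heavy* if $w_i\ge1$ and *light* otherwise. Put $H=\sum_{\rm light}w_i$.

**(d)** Draw $s=O\big((1+H)^2(d\log(2+H)+L)\big)$ light firms $i_1,\dots,i_s$ independently, with probabilities $w_i/H$. Define the convex function $\hat G$ by

$$\beta\hat G=\beta\sum_{\rm heavy}\pi_i+\beta\sum_{\rm light}a_i+\frac Hs\sum_{l=1}^s\frac{r_{i_l}}{w_{i_l}} .$$

The last term is omitted if $H=0$.

**(e)** Let $\hat B=\{x:(x-\hat m)^T\hat\Sigma^{-1}(x-\hat m)\le1/900\}$. By (E), find $\hat x\in\hat B$ which minimizes

$$\hat R(x)=\theta\cdot x+\tfrac12(x-\hat m)^T\hat\Sigma^{-1}(x-\hat m)+\beta\hat G(x)$$

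over $\hat B$ to within $\xi$. Only the heavy firms and those drawn in (d) need to be queried. Replace $\theta$ by $\theta^+=\theta+\hat\Sigma^{-1}(\hat x-\hat m)$.

The output is the last $\hat x$.

**4.8 Correctness.** For now we regard the samples as exact. With suitable constants in the sample sizes, each of the following fails with probability at most $1/(100T)$ in a given step:

- the estimates in (b), by Chebyshev's inequality and the moment bounds underlying (B);
- the conclusions of Lemma 3, for all firms simultaneously;
- the estimate

$$\beta|\hat G-G|\le\xi\quad\text{on }B_\nu(1/20)\supset\hat B. \tag{6}$$

To see (6), note that each $r_i/w_i$ is convex, with values in $[0,1]$ on $B_\nu(1/10)$. It is therefore $20$-Lipschitz on $B_\nu(1/20)$ in the norm defining these ellipsoids. (If $w_i=0$, then $r_i$ vanishes there.) The last term of $\beta\hat G$ is an unbiased estimate of $\sum_{\rm light}r_i$. Hoeffding's inequality on a net of mesh $c\xi/(1+H)$ gives (6).

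Suppose that no failure occurs, and write $\mu_t=\mu_{J,\beta_t}$. We show that after step $t$

$$h(\nu_{\beta_t,\theta},\mu_t)\le\eta. \tag{7}$$

For $t=0$ this holds because both log-densities have oscillation at most $\eta/10$. In the induction, the constants $C$ do not depend on $\eta$.

Operation (a) raises the current density to the power $1+\kappa$ and renormalizes it. By (C), the relative entropy of the old density with respect to the new is at most $\eta^2/2$. Together with Lemma 1 and the induction hypothesis, this gives

$$h(\nu,\mu_t)\le3\eta. \tag{8}$$

Choose coordinates in which $m_\nu=0$ and $\Sigma_\nu$ is the identity. We have $\mu_t=\nu^v$, where $v=\theta^*-\theta$. By (8) and (B), $|v|\le C\eta$.

The mean of $\mu_t$ is $x^*=\nabla\Lambda(v)$. For a unit vector $e$ and $u=\eta^{3/2}$, convexity and (B) give

$$x^*\cdot e\le\frac{\Lambda(v+ue)-\Lambda(v)}u\le v\cdot e+C\eta^{3/2}.$$

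Thus $|x^*-v|\le C\eta^{3/2}$, and in particular $x^*\in\hat B$.

Put $R(x)=\theta\cdot x+\frac12|x|^2+\beta G(x)$. By (b) and (6), $|R-\hat R|\le C\eta^3$ on $\hat B$. Hence

$$R(\hat x)\le R(x^*)+C\eta^3. \tag{9}$$

On the other hand, (3) gives

$$R(\hat x)-R(x^*)\ge\tfrac12|\hat x-x^*|^2+(x^*-v)\cdot(\hat x-x^*).$$

Consequently $|\hat x-x^*|\le C\eta^{3/2}$, and $v^+=\theta^+-\theta$ satisfies $|v^+-v|\le C\eta^{3/2}$. By (2) and (B),

$$h(\nu^{v^+},\nu^v)^2\le\tfrac18|v^+-v|^2+C\eta^3\le C\eta^3 .$$

This is at most $\eta^2$ when $\eta$ is small, which proves (7).

Now consider the last step, and put $V(p)=\beta F_J(p)-\theta\cdot p$ on $P$. By (C) and Markov's inequality, the set $\{V\le\inf V+5d\}$ has $\nu$-measure at least $4/5$. By (A) it contains $\hat x$, so $V(\hat x)\le V(x^*)+5d$. By (9),

$$\theta\cdot\hat x+\beta G(\hat x)\le\theta\cdot x^*+\beta G(x^*)+2 .$$

Adding these inequalities and using (5), we obtain

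$$F(\hat x)\le\min_PF+\frac{5d+3+d\log(1+\beta_Tnd)}{\beta_T}\le\min_PF+\varepsilon .$$

**4.9 The count of queries.** We return to the original coordinates. The gradient of the log-density of $\mu_t$ has components at most $2\beta_tn$ in absolute value. Its density is therefore at most $e^{CdL}$, and its variance in every direction is at least $e^{-CdL}$.

By (8) and (B), $\|\theta-\theta^*\|_{\mu_t}^*\le1$. Hence $|\theta|\le e^{CdL}$, and the quantities $\log K$ in (D) and (E) are polynomial.

The total number of samples from the measures $\nu$ is polynomial. We may therefore choose $1/\alpha$ polynomial in (D), in such a way that all the samples can be coupled with exact ones except with probability $1/100$. Each step then evaluates $F_J$ at most $Q$ times, where $Q$ is polynomial and does not depend on $N$. This defines $Q$. Since $|J|<n/Q$, the panel receives at most $n$ queries per step.

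The surveys take at most $n(k+1)$ queries per step.

By (8) and Lemma 3(iii), the number of heavy firms plus $H$ is at most $C\,S(J,\beta_t)$. The measures $\mu_t$ depend on $J$ but on none of the later random choices. Thus Lemma 2 and Markov's inequality show that, with probability at least $0.99$,

$$\sum_{t\le T}S(J,\beta_t)\le CT\,\frac nN\,dL\le CTQdL .$$

On this event all the operations (e) together use a polynomial number of queries.

The total is at most $nT(k+2)$ plus a polynomial quantity, which is of the form (1). We stop the procedure if it exceeds this budget. The failure probabilities add up to less than $0.1$, and Theorem 3 is proved. ∎

## 5. Plans from prices

**5.1** We give each firm a small private random surcharge on the prices. Then, near any price vector, only a few firms are appreciably non-linear. The others can keep the plans they report, and those few absorb the imbalance.

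Put

$$\zeta=\frac{\varepsilon}{10nd},\qquad\gamma=\frac{\varepsilon}{15000\,n\sqrt d},\qquad\rho=\frac{\zeta\gamma}{2nd^2}.$$

Choose $\sigma_1,\dots,\sigma_n$ independently and uniformly in $[\zeta,2\zeta]^d$. Define

$$\tilde\pi_i(p)=\pi_i(p+\sigma_i),\qquad\Gamma_i(p)=E_y\,\tilde\pi_i(p+\rho y)-\tilde\pi_i(p)\ge0,$$

where $y$ is uniform on $[-1,1]^d$.

**Lemma 4.** *With probability at least $0.99$, at every $p\in P$ there are at most $CdL$ firms with $\Gamma_i(p)>3\gamma\rho$.*

*Proof.* Let $\psi(p)=E\,\pi_i(p+\sigma_i)$. The laws of $p+\sigma_i$ and $p'+\sigma_i$ are within total variation $|p-p'|_1/\zeta$. Hence

$$|\nabla\psi(p)-\nabla\psi(p')|_\infty\le2|p-p'|_1/\zeta .$$

It follows that $E\,\Gamma_i(p)\le d^2\rho^2/\zeta$, and so $\Pr(\Gamma_i(p)>\gamma\rho)\le1/2n$.

For fixed $p$ these events are independent. The probability that at least $j$ of them occur is at most $\binom nj(2n)^{-j}\le2^{-j}$. Take a union bound over a $\gamma\rho$-net of $P$ in the norm $|\cdot|_1$, which can be chosen with $e^{O(dL)}$ points. Each $\Gamma_i$ is $2$-Lipschitz in that norm, and the assertion follows. ∎

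**5.2 Proof of Theorem 1.** Let

$$\tilde F(p)=\sum_i\tilde\pi_i(p)+\frac{\varepsilon}{10d}|p|^2,$$

and let $p^*$ be its minimizer on $P$. We have $|\tilde F-F|\le0.3\varepsilon$ on $P$.

Apply Theorem 3 to these $n+1$ functions, with accuracy $(\varepsilon/10d)(\rho/100)^2$. This changes $L$ only by a constant factor. If the run succeeds, strong convexity shows that its output $\bar p$ satisfies $|\bar p-p^*|\le\rho/100$.

Let $\nu$ be uniform on $\bar p+[-\rho,\rho]^d$. Survey each $\tilde\pi_i$ under $\nu$, with $\beta=1$, a tangent $a_i$ at $\bar p$, and $k=O(\log2n)$. Here $E_\nu r_i=\Gamma_i(\bar p)$. Let $A$ be the set of firms whose score exceeds $60\gamma\rho$.

By Lemmas 3 and 4, with probability at least $0.98$ we have $|A|\le CdL$, and

$$0\le\tilde\pi_i-a_i\le60\gamma\rho\quad\text{on }B_\nu(1/10),\qquad i\notin A .$$

The set $B_\nu(1/10)$ is a Euclidean ball of radius $\rho/(10\sqrt3)$ about $\bar p$. It contains the ball of radius $\rho/25$ about $p^*$.

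Form $\hat F\le\tilde F$ by replacing $\tilde\pi_i$ with $a_i$ for each $i\notin A$. For $p\in P$ and $u=\rho/(25\sqrt d)$, convexity gives

$$\tilde F(p^*)-60n\gamma\rho\le\hat F(p^*+u(p-p^*))\le(1-u)\tilde F(p^*)+u\hat F(p).$$

Thus $\min_P\hat F\ge\tilde F(p^*)-0.1\varepsilon$. Apply (E) to $\hat F$ with accuracy $0.1\varepsilon$. Only firms in $A$ are queried, so the cost is polynomial.

Let $\ell_i(p)$ be the maximum of $f_i(x_i)+p\cdot g_i(x_i)$ over all plans reported by firm $i$. By the remark following (E),

$$\sum_i\ell_i(p+\sigma_i)+\frac{\varepsilon}{10d}|p|^2\ge\tilde F(p^*)-0.2\varepsilon\qquad(p\in P).$$

Removing the surcharges and the quadratic term costs at most $0.3\varepsilon$. Also $F(\bar p)\le\tilde F(p^*)+0.4\varepsilon$. Therefore

$$\min_P\sum_i\ell_i\ge F(\bar p)-\varepsilon. \tag{10}$$

By the minimax theorem, one can choose convex weights on each firm's reports so that the sum of the averaged affine functions has the same minimum on $P$ as $\sum\ell_i$. Let $\bar x_i$ be the corresponding average of firm $i$'s plans. Concavity and $p\ge0$ give

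$$\phi(\bar x,p)\ge F(\bar p)-\varepsilon\qquad(p\in P).$$

Thus $(\bar x,\bar p)$ is an $\varepsilon$-saddle point.

With probability at least $0.8$, all of this succeeds within a budget of the form (1). The center can test (10) by one further query to each firm. If the test fails or the budget is exhausted, it starts again. ∎

## 6. The lower bound

**6.0** We use a chain of inequalities which can be discovered only one at a time, as in Nemirovski /19/. Each link is hidden in a random firm, as in Carmon et al. /7/. A common function conceals the later links. This idea comes from the "wall" of Bubeck et al. /20/, although the wall used here is different: it is the distance to a convex hull of slowly shrinking balls.

**6.1 The example.** Put $\tau=10\sqrt{(\log n)/d}$ and $M=\lfloor1/(10\tau)\rfloor$. If the constant $c$ in Theorem 2 is small, then $100\le M\le d/2$.

Choose a uniformly random orthonormal system $e_1,\dots,e_M$ in $\mathbb R^d$. Independently, choose distinct firms $i_1,\dots,i_M$ uniformly at random. Put $z_0=0$ and $z_j=e_1+\dots+e_j$.

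Let $K_k$ be the convex hull of the closed balls with centers $z_j$ and radii $1-j\tau$, for $0\le j\le k$. Define

$$W_k(z)=\operatorname{dist}(z,K_k),$$

$$l_1(z)=\tfrac12(1-e_1\cdot z)-\tau,\qquad l_j(z)=\tfrac12(e_{j-1}-e_j)\cdot z-\tau\quad(2\le j\le M).$$

Let $h_{i_j}=\max(W_M,l_j)$, and let $h_i=W_M$ for the other firms. Replies use the gradient of $W_M$, taken to be zero on $K_M$. The only exception is that firm $i_j$ uses the gradient of $l_j$ wherever $l_j>W_M$.

All the $h_i$ are convex, non-negative and $1$-Lipschitz, and all vanish at $z_M$. If $\sum h_i(z)\le\tau$, then summing the inequalities $l_j(z)\le\tau$ gives

$$W_M(z)\le\tau,\qquad e_M\cdot z\ge1-4M\tau\ge0.6. \tag{11}$$

To obtain an economy, put $\lambda=4\sqrt d$, $p_0=(\frac14,\dots,\frac14)$ and

$$\pi_i(p)=h_i(\lambda(p-p_0))/\lambda .$$

Let $X_i^+\subset\mathbb R^{1+d}$ be the closed convex hull of the pairs $(a(0),\nabla a)$, where $a$ ranges over the tangents of $\pi_i$. Let $f_i,g_i$ be the coordinate projections. The profit function of this firm is $\pi_i$.

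The function $F$ attains its minimum $0$ at $p_0+z_M/\lambda\in[0,\frac12]^d$. An $\varepsilon$-saddle point has $F(\bar p)\le\varepsilon\le1/d\le\tau/\lambda$. A successful procedure therefore produces a point $z$ satisfying (11).

**6.2 Proof of Theorem 2.** Fix the procedure's random choices, and allow it at most $nM/20$ queries. We compare the true run with an auxiliary run, which has a *level* $k$, initially $0$.

On a query $(i,z)$, the level is first raised by one if $i=i_{k+1}$. With $k$ denoting the resulting level, the reply is computed from $\max(W_k,l_j)$ if $i=i_j$ for some $j\le k$, and from $W_k$ otherwise.

Up to and including a query at level $k$, the auxiliary run has not used $e_{k+1},\dots,e_M$. Conditionally on $e_1,\dots,e_k$, on the firms $i_j$, and on this history, each remaining $e_j$ is uniform on the unit sphere orthogonal to $e_1,\dots,e_k$.

Let $z^\perp$ be the component of $z$ orthogonal to $e_1,\dots,e_k$, and let $u$ be the gradient of $W_k$ at $z$ (zero on $K_k$). By the usual bound for spherical caps,

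$$|e_j\cdot z|\le\tau|z^\perp|,\qquad|e_j\cdot u|\le\tau\qquad\text{for all }j>k, \tag{12}$$

except with probability at most $4Me^{-d\tau^2/4}=4Mn^{-25}$. With probability at least $0.9$, (12) therefore holds at every query and also at the output point.

We claim that the two runs then agree. If $z\in K_k$, both $W_k$ and $W_M$ vanish at $z$. Otherwise $u$ is a unit vector, and (12) gives

$$u\cdot z_j+1-j\tau\le u\cdot z_k+1-k\tau\qquad(j>k).$$

Thus $K_M$ and $K_k$ have the same supporting hyperplane with normal $u$, and $z$ has the same nearest point in both. In either case $W_M$ and $W_k$ have the same value and gradient at $z$.

Furthermore $|z^\perp|\le1+W_k(z)$. For $j\ge k+2$ it follows that

$$l_j(z)\le\tau|z^\perp|-\tau\le W_k(z),$$

so these links do not affect the reply. The queried firm is not $i_{k+1}$, by the definition of the resulting level. This proves the claim.

Suppose the output $z$ is produced at a level $k<M$. If $W_M(z)\le\tau$, then (12) gives $e_M\cdot z\le\tau(1+\tau)<0.6$. Hence (11) fails, and success requires reaching level $M$.

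In the auxiliary run, condition on all the $e_j$ and on $i_1,\dots,i_k$. The sequence of firms queried at level $k$ is then fixed until $i_{k+1}$ is hit. That firm is uniform among $n-k\ge n/2$ candidates. With conditional probability at least $1/2$, passing this level therefore takes more than $n/4$ queries.

To reach level $M$ within $nM/20$ queries, fewer than $M/5$ levels may take that long. By Hoeffding's inequality, this has probability at most $e^{-0.18M}<0.1$.

Thus, averaged over our economies, any procedure succeeds within $nM/20$ queries with probability at most $0.2$. A procedure which succeeds with probability $2/3$ must exceed that number with probability greater than $0.4$. Its expected number of queries in some economy is at least $nM/50\ge c\,n\sqrt{d/\log n}$. ∎
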